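\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Far One Edge Can Move the MLE in a Directed Random Graph Model with Reciprocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended maximum likelihood estimate (MLE) in the $p_1$ model is a continuous function of the sufficient statistics. We study how far this can be improved to a quantitative statement, measuring a change of fit by the sum of the total variation distances over all dyads. Without reciprocation, altering $k$ dyads of a network on $n$ nodes changes the fit by order $n\sqrt k$ in the worst case. With constant reciprocation, among networks whose MLEs exist and satisfy $|\hat\rho|\le R$, the worst case has order $\min\{n^2,n^{3/2}k^{1/4}R^{1/2}\}$, provided that $R\ge C\log(n^2/k)$. In particular, when $\hat\rho$ may be of order $n$, one edge can move a constant fraction of all the fitted probability. We also construct $p_1$ distributions, with $\rho=O(n\log n)$, for which the fitted probabilities are consistent but cease to be so after one edge is misrecorded.\\

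\noindent{\bf Keywords}: Algebraic statistics, Extended MLE, Holland-Leinhardt $p_1$ model, Moment map, Stability.
\end{abstract}

\section{Introduction}

The $p_1$ model of \citet{HL} explains a directed network by a sender effect and a receiver effect at each node, together with an effect $\rho$ of reciprocation. \citet{RPF10} based their analysis of its MLE on the moment map, which is a homeomorphism from the closure of the model onto the marginal polytope. Every network therefore has an extended MLE, and this estimate depends continuously on the sufficient statistics, with or without reciprocation. In applications a single network is observed, often with errors. One would like to strengthen continuity to a guarantee that a few wrong edges leave the fit nearly unchanged.

Reciprocation sharply limits any such guarantee. Let the distance between two fits be the sum over dyads of the total variation distances, so that it is at most $\binom n2$. When $\rho=0$, the largest change caused by altering $k$ dyads has order $n\sqrt k$ (Proposition~\ref{prop:zero}). Our main result, Theorem~\ref{thm:main}, concerns constant reciprocation. If the MLE exists before and after the alteration, with $|\hat\rho|\le R$ both times, the largest change has order
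\[
\min\{n^2,\ n^{3/2}k^{1/4}R^{1/2}\}\qquad\text{for every }R\ge C\log(n^2/k).
\]
Thus the worst effect of one edge has order $n$ without reciprocation, $n^{3/2}\sqrt{\log n}$ when $R=C\log n$, and $n^2$ when $R=n$. The extremal networks have $\hat\rho>0$ and widely spread node effects. Theorem~\ref{thm:random} shows that the instability also occurs for typical samples from suitable $p_1$ distributions. Proposition~\ref{prop:edge} shows that one edge can also move the extended MLE by order $n^2$ under edge-dependent reciprocation.

\section{The $p_1$ model: notation and background}

A dyad $(i,j)$ has four states $00,10,01,11$: no edge, only $i\to j$, only $j\to i$, and both edges. In the last case it is \emph{mutual}. Let $D_n$ be the set of vectors $p=(p_{i,j})_{i<j}$ of probability distributions on these states. We write $p_{j,i}$ for $p_{i,j}$ with $10$ and $01$ exchanged, and we identify networks with the $0/1$ points of $D_n$. In the $p_1$ model the dyads are independent, and
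\begin{equation}\label{eq:model}
p_{i,j}\ \propto\ \bigl(1,\ e^{\alpha_i+\beta_j},\ e^{\alpha_j+\beta_i},\ e^{\alpha_i+\beta_j+\alpha_j+\beta_i+\rho_{i,j}}\bigr).
\end{equation}
The density parameter has been absorbed into the $\alpha_i$. As in \citet{RPF10}, there are three versions: no reciprocation ($\rho_{i,j}=0$), constant reciprocation ($\rho_{i,j}=\rho$) and edge-dependent reciprocation ($\rho_{i,j}=\rho+\rho_i+\rho_j$).

Let $A$ be the linear map that sends $p$ to the expected sufficient statistics. In the first version these are the out-degrees and in-degrees. The second adds the number of mutual dyads, and the third adds the number of mutual dyads at each node. Write $M_A$ for the set of vectors \eqref{eq:model} and $P_A=A(D_n)$ for the marginal polytope. The \emph{fiber} of a network $x$ is the polytope $\{q\in D_n:Aq=Ax\}$.

The map $A$ restricts to a homeomorphism from the closure of $M_A$ onto $P_A$ \citep{Morton,RPF10}. The unique point of that closure in the fiber of $x$ is the \emph{extended MLE} $\hat p(x)$. The MLE \emph{exists} if $\hat p(x)\in M_A$, which happens exactly when $Ax$ is in the relative interior of $P_A$.

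For $p,q\in D_n$ put
\[
d(p,q)=\tfrac12\|p-q\|_1,\qquad H(p)=-\sum p\log p,\qquad \KL(q\|p)=\sum q\log(q/p),
\]
where the sums run over all dyads and states. For networks, $d(x,y)$ is the number of dyads on which they differ. The inequalities of Pinsker and Cauchy--Schwarz give
\begin{equation}\label{eq:pinsker}
d(p,q)\le \tfrac n2\sqrt{\KL(q\|p)}.
\end{equation}
We also use the Pythagorean identity for information projections \citep[Section~3]{CS}: for every $p^0\in M_A$ and every $q$ in the fiber of $x$,
\begin{equation}\label{eq:pyth}
\KL(q\|p^0)=\KL(q\|\hat p(x))+\KL(\hat p(x)\|p^0).
\end{equation}
Hence $\hat p(x)$ minimizes $\KL(\cdot\|p^0)$ over the fiber. Taking $p^0$ uniform shows that it also maximizes $H$.

Throughout, $1\le k\le\binom n2$, and $c,C$ are positive absolute constants that may change from line to line.

\subsection{Earlier stability results}

The existence of the MLE in degree-based models was studied further by \citet{RPF13}. Recent work on the $p_1$ model develops alternatives to the MLE \citep{FJTY,FTY,YLZ}. For models without reciprocation, \citet{CDS} and \citet{LM} prove stability results when the fitted probabilities stay away from $0$ and $1$. \citet{SV} prove a bound that holds up to the boundary, for polytopes with polynomially bounded facet coefficients: a perturbation of size $\eps$ changes the maximum entropy law by at most $\sqrt\eps$ times a polynomial in the dimension and $\log(1/\eps)$. That bound concerns the joint law and gives no information for a perturbation as large as one edge.

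The closest analogue of our results is in discrete tomography. Reconstruction from line sums has stability properties for two directions \citep{AB,vD} and is unstable for three or more \citep{AGT}. It is also known that maximizing reciprocity for given degrees is NP-hard \citep{JZT}.

We borrow two ideas. The first is that an acyclic flow of small value in a simple graph has small total size \citep{GY,KL}. The second is to produce large coefficients by repeated doubling inside a marginal polytope, as in \citet{DO}. Here the doubling must act on dense blocks of dyads while the fitted value of $\rho$ stays under control.

\section{Stability of Maximum Likelihood Estimation in $p_1$ Models}

\subsection{Upper bounds}

We begin with two consequences of \eqref{eq:pyth}, valid in all three versions of the model.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Suppose that some $q$ in the fiber of $y$ is at least $\gamma>0$ on a set of $N$ coordinates. Then the sum of $\hat p(y)$ over these coordinates is at least $N\exp\{-H(\hat p(y))/(\gamma N)\}$.
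\item[(ii)] If $X$ is drawn from $p^0\in M_A$, then $d(\hat p(X),p^0)\le n^{3/2}\sqrt{\log n}$ with probability at least $1-n^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For uniform $p^0$, identity \eqref{eq:pyth} reads $-\sum q\log\hat p(y)=H(\hat p(y))$. Keep only the $N$ given terms and compare the arithmetic and geometric means to obtain (i).

With $q=x$, identity \eqref{eq:pyth} says that the probability of $x$ under $p^0$ is $e^{-\KL(\hat p(x)\|p^0)}$ times its probability under $\hat p(x)$. Summing over the networks in a fiber gives $\Pr(AX=Ax)\le e^{-\KL(\hat p(x)\|p^0)}$. There are at most $n^{3n}$ values of $AX$. So $\KL(\hat p(X)\|p^0)\le4n\log n$ with probability at least $1-n^{-n}$, and \eqref{eq:pinsker} gives (ii).
\end{proof}

A real array $f=(f_{ij})_{i\ne j}$ defines a flow on $2n$ vertices $i^+,j^-$. It sends $|f_{ij}|$ units from $i^+$ to $j^-$ if $f_{ij}>0$, and in the opposite direction if $f_{ij}<0$. Call $f$ \emph{acyclic} if this flow has no directed cycle. Let $H_2$ be the binary entropy function. The first estimate below is the known flow bound mentioned above, and the second is a variant for entropy.

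\begin{lemma}\label{lem:flow}
Let $f$ be acyclic with $|f_{ij}|\le1$. Suppose that the absolute values of its row and column sums total at most $4k$. Then $\sum|f_{ij}|\le6n\sqrt k$ and $\sum H_2(|f_{ij}|)\le6n\sqrt k$.
\end{lemma}

\begin{proof}
Order the vertices so that all flow goes forward, and let $s_{ij}$ be the distance between $i^+$ and $j^-$ in this order. At most $2k$ units leave any initial segment, so $\sum s_{ij}|f_{ij}|\le4nk$. At most $2n$ pairs have any given distance. Separating the pairs with $s_{ij}\le\sqrt k$ from the rest gives $\sum|f_{ij}|\le2n\sqrt k+4n\sqrt k$.

For every $b>0$ we have $H_2(u)\le bu+\log(1+e^{-b})\le bu+e^{-b}$. Taking $b=s_{ij}/\sqrt k$ bounds the second sum by $4n\sqrt k+2n\sum_{s\ge1}e^{-s/\sqrt k}\le6n\sqrt k$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $x,y$ be networks with $d(x,y)\le k$, and put $p=\hat p(x)$, $p'=\hat p(y)$.
\begin{enumerate}
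\item[(i)] Without reciprocation, $d(p,p')\le6n\sqrt k$.
\item[(ii)] With constant or edge-dependent reciprocation, suppose that both MLEs exist and have $|\hat\rho_{i,j}|\le R$ for all $i<j$. Then $d(p,p')\le8n^{3/2}k^{1/4}(1+R)^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u_{ij}$ and $u'_{ij}$ be the probabilities of the edge $i\to j$ under $p$ and $p'$, and put $f=u'-u$. The networks differ in at most $2k$ edges, so $f$ satisfies the hypothesis of Lemma~\ref{lem:flow} on row and column sums.

(i) The two edges of a dyad are independent under each fit, and each of $u,u'$ maximizes the sum of the binary entropies of its entries, given its row and column sums. If $f$ had a directed cycle, we could move $u$ and $u'$ slightly toward each other along it without changing these sums. By strict concavity of $H_2$, the sum of the two entropies would increase, which is impossible. So $f$ is acyclic and $d(p,p')\le\sum|f_{ij}|\le6n\sqrt k$.

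(ii) Cancel directed cycles of $f$ until none remains. The result $\tilde f$ has the same row and column sums, and $\tilde f_{ij}$ lies between $0$ and $f_{ij}$. Draw a network from $p$ and modify it as follows. If $\tilde f_{ij}>0$ and $i\to j$ is absent, add it with probability $\tilde f_{ij}/(1-u_{ij})$. If $\tilde f_{ij}<0$ and $i\to j$ is present, delete it with probability $|\tilde f_{ij}|/u_{ij}$. The resulting dyad distributions $q'$ have the degrees of $y$ as their expected degrees.

The edge $i\to j$ is toggled with probability $|\tilde f_{ij}|$, and the old and new states of a dyad determine each other once its two toggles are known. Lemma~\ref{lem:flow} therefore gives
\[
d(q',p)\le6n\sqrt k,\qquad |H(q')-H(p)|\le6n\sqrt k.
\]
In the same way, $p'$ and $-\tilde f$ give a point $q$ with the degrees of $x$ that satisfies these bounds relative to $p'$.

Let $\hat\rho_{i,j}$ be the parameters of $p$. Since $q$ and $p$ have the same expected degrees,
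\[
\KL(q\|p)=H(p)-H(q)-\sum_{i<j}\hat\rho_{i,j}\,(q-p)_{i,j}(11).
\]
Write $q-p=(q-p')+(p'-p)$ in the last sum. The first part contributes at most $6Rn\sqrt k$ in absolute value. By the moment equations, the second contributes $\sum\hat\rho_{i,j}(y-x)_{i,j}(11)$, which is at most $Rk\le Rn\sqrt k$ in absolute value. Adding the corresponding formula for $\KL(q'\|p')$, we obtain
\[
\KL(q\|p)+\KL(q'\|p')\le(12+14R)n\sqrt k.
\]
One of the two terms is at most $7(1+R)n\sqrt k$. By \eqref{eq:pinsker} and the triangle inequality,
\[
d(p,p')\le6n\sqrt k+\tfrac{\sqrt7}2n^{3/2}k^{1/4}(1+R)^{1/2}.
\]
Since $k\le n^2$, the claim follows.
\end{proof}

\subsection{A family of models with constant reciprocation}\label{sec:construction}

In this subsection and the next, reciprocation is constant. The construction has two parts. A chain of $L$ blocks converts one added edge into the loss of $L$ mutual dyads, at fixed degrees. A sequence of $K$ stages of growing size then converts each lost mutual dyad into a change of $2^K$ dyads in one large block.

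Fix integers $K\ge3$ and $L\ge3K+5$, a positive multiple $m$ of $6$, and $n\ge32Lm$. Define $\ell_0=0$ and $\ell_{j-1}+2\ell_j=1$. Then
\[
\ell_1=\tfrac12,\qquad \tfrac14\le\ell_j\le\tfrac12\quad(j\ge1),\qquad|\ell_K-\ell_{K-1}|=2^{-K}.
\]
The \emph{windows} are the intervals $W_j=[3j,3j+1]$, $1\le j\le K+1$. The \emph{levels} are the integers $0,\dots,L$ and the points
\[
r_j=3j+\ell_j\quad(1\le j\le K),\qquad r_j'=3j+2\ell_j\quad(1\le j\le K+1).
\]
Note that $r_1'=4$. A \emph{coupler} is one of the following ordered pairs of intervals.
\begin{enumerate}
\item The \emph{unit coupler} of $[l,l+1]$ is $([l,l+1],[1,1])$, for $0\le l<L$.
\item The two \emph{halving couplers} of index $j$ are $([3j,r_j],[3j+3,r'_{j+1}])$ and $([r_j,r_j'],[3j+3,r'_{j+1}])$, for $1\le j\le K$.
\item The \emph{terminal coupler} is $([r_K',3K+1],[3K+3,r'_{K+1}])$.
\end{enumerate}
The two lengths in a coupler sum to $1$, except in the terminal coupler, where they sum to $1\pm2^{-K}$.

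We divide the nodes into \emph{classes}. Each class has a \emph{type} $(a,b)$, a pair of levels shared by its nodes. Different classes may have the same type. A coupler $([v,v'],[w,w'])$ has a first class of type $(v,w')$ and a second class of type $(w,v')$. A level $v$ has two \emph{hubs}: a class $S_v$ of type $(v,L)$ and a class $T_v$ of type $(0,v)$. This makes at most $8L$ classes.

Some classes are assigned a \emph{stage}. Stage $j$ contains the hubs of the levels in $W_j$, the classes of the unit coupler of $W_j$, and the classes of any halving couplers of index $j$. Stage $K+1$ also contains $S_1$, $T_1$ and the classes of the terminal coupler. A class of stage $j$ has size
\begin{equation}\label{eq:size}
m+6\lfloor 2^{(j-K)/2}n/1800\rfloor\ \ge\ 2^{(j-K)/2}n/300,
\end{equation}
and the other classes listed so far have size $m$. Each stage has at most $14$ classes, so we have used at most $8Lm+14\cdot5n/300\le n/2$ nodes. The remaining nodes form one more class $U$, of type $(0,L)$.

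For a dyad whose nodes have types $(a_i,b_i)$ and $(a_j,b_j)$, put $\xi=b_j-a_i$ and $\eta=b_i-a_j$. Give its states $00,10,01,11$ the \emph{scores}
\begin{equation}\label{eq:scores}
0,\qquad-\xi,\qquad-\eta,\qquad1-\xi-\eta.
\end{equation}
These are the exponents in \eqref{eq:model} for $\alpha_i=a_i$, $\beta_i=-b_i$, $\rho=1$. The \emph{deficit} of a state is the largest score on its dyad minus its own score. A state is \emph{free} if its deficit is less than $1/4$, and \emph{frozen} otherwise. For disjoint sets of nodes $I,J$, the \emph{block} $(I,J)$ consists of the dyads $(i,j)$ with $i\in I$ and $j\in J$. The block of a coupler is the block between its two classes.

\begin{lemma}\label{lem:gap}
\begin{enumerate}
\item[(i)] Every dyad has at most three free states. A dyad inside a class has exactly one.
\item[(ii)] On the terminal block the free states are $00$ and $11$, with deficits $0$ and $2^{-K}$ in some order. All other free states have deficit $0$.
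\item[(iii)] The states $00$ and $11$ are free on the block of every coupler. For a class $I$ of type $(a,b)$, the states $00$ and $10$ are free on $(I,T_a)$ unless $I=T_0$, and on $(S_b,I)$ unless $I=S_L$. The states $01$ and $11$ are free on $(T_0,T_1)$ and $(S_{L-1},S_L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The scores of $00$ and $11$ sum to one more than those of $10$ and $01$. Hence $10$ and $01$ are never both free. Inside a class of type $(a,b)$ we have $\xi=\eta=b-a$. For every class, either $b-a\le0$ and only $11$ is free, or $b-a\ge1$ and only $00$ is free. This proves (i).

On the block of a coupler, $\xi$ and $\eta$ are the lengths of its two intervals. On the blocks $(I,T_a)$ and $(S_b,I)$ in (iii) we have $\xi=0$ and $\eta\ge1$. On the last two blocks in (iii) we have $\xi=1$ and $\eta=0$. Now (iii) and the first sentence of (ii) can be read from \eqref{eq:scores}.

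For the rest of (ii), we first observe that
\begin{equation}\label{eq:sep}
\text{a difference of two levels is $0$ or $1$, or is at distance at least $1/4$ from both.}
\end{equation}
Indeed, a nonintegral level has fractional part in $[1/4,3/4]$. Two distinct nonintegral levels differ by some $\ell_j$ if they share a window, and by at least $2$ otherwise.

Suppose that a state of the dyad $(i,j)$ has deficit in $(0,1/4)$, and compare it with a state of deficit $0$. By \eqref{eq:sep} the two states differ in both edges. They cannot be $10$ and $01$, so they are $00$ and $11$. Thus $0<|1-\xi-\eta|<1/4$. Both states are free, so $\xi,\eta\in(-1/4,5/4)$, and \eqref{eq:sep} now forces $\xi,\eta\in(0,1)$.

It follows that $a_i,b_j$ lie in a common window, as do $a_j,b_i$. The hubs, the classes of unit couplers and $U$ all have a coordinate in $\{0,1,L\}$, which is in no window. So $i$ and $j$ belong to classes of halving or terminal couplers. After exchanging $i$ and $j$ if necessary, we have $a_i,b_j\in W_s$ and $[a_j,b_i]=[3s+3,r'_{s+1}]$ for some $s\le K$. Then $\eta=1-\ell_s$, so $0<|\xi-\ell_s|<1/4$.

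The levels cut $W_s$ into pieces of lengths $\ell_s,\ell_s,\ell_{s-1}$. If $[a_i,b_j]$ contained one of the first two, then $\xi=\ell_s$ or $\xi\ge\ell_s+1/4$. Hence $[a_i,b_j]=[r_s',3s+1]$, which occurs only on the terminal block.
\end{proof}

We next describe how mass can be moved among the free states. In the space of sufficient statistics, let $\omega$ be the unit vector for the number of mutual dyads. For a set of nodes $I$, let $e_I^+$ and $e_I^-$ be the averages of the unit vectors for the out-degrees and in-degrees of its nodes. The \emph{unit transfer} from state $s$ to state $s'$ on $(I,J)$ is the vector with entries $-1/(|I||J|)$ at $s$ and $1/(|I||J|)$ at $s'$ on every dyad of the block, and zeros elsewhere. Its \emph{effect} is its image under $A$. For example, the unit transfer from $00$ to $10$ has effect $e_I^++e_J^-$.

\begin{lemma}\label{lem:moves}
Let $k\le m^2$ be a perfect square, and let $U_1,U_2$ be disjoint subsets of $U$ of size $\sqrt k$. There are linear combinations $g,h$ of unit transfers between free states such that
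\begin{align*}
Ag&=k(e_{U_1}^++e_{U_2}^-)+kL\omega,&\|g\|_1&\le CkL,&\|g\|_\infty&\le C(\sqrt k/m+kL/n^2),\\
Ah&=\omega,&\|h\|_1&\le C2^K,&\|h\|_\infty&\le C2^K/n^2.
\end{align*}
\end{lemma}

\begin{proof}
Put $u_v=e^+_{S_v}$. Let $I$ be a class of a coupler, or one of $U_1,U_2$, and let $(a,b)$ be its type. By Lemma~\ref{lem:gap}(iii), we may use the transfers from $00$ to $10$ on $(I,T_a)$, $(S_a,T_a)$ and $(S_b,I)$. The difference of the first two has effect $e_I^+-u_a$, and the third has effect $e_I^-+u_b$. Call these vectors the \emph{out-correction} and the \emph{in-correction} of $I$.

For a coupler $([v,v'],[w,w'])$ with classes $I,J$, the transfer from $00$ to $11$ has effect $\omega+e_I^++e_I^-+e_J^++e_J^-$. Subtract the four corrections of $I$ and $J$, and call the result the \emph{move} of the coupler. It is a signed sum of seven unit transfers, it involves only $I$, $J$ and hubs of $v,v',w,w'$, and its effect is
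\begin{equation}\label{eq:move}
\omega-(u_{v'}-u_v)-(u_{w'}-u_w).
\end{equation}

Let $g$ be $k$ times the sum of the out-correction of $U_1$, the in-correction of $U_2$, and the moves of the $L$ unit couplers. The terms $u_v$ cancel, which gives the stated effect. The bound on $\|g\|_1$ is clear. The block $(S_1,T_1)$ is used at most $L+1$ times and has at least $cn^2$ dyads. Every other block that appears is used at most twice and has at least $m\sqrt k$ dyads. This bounds $\|g\|_\infty$.

Put $z_0=0$ and $z_j=u_{r_j'}-u_{3j}$ for $1\le j\le K+1$. Let $h_0$ be twice the move of the unit coupler of $W_1$. For $1\le j\le K$, let $h_j$ be the sum of the moves of the two halving couplers of index $j$. Let $h_*$ be the move of the terminal coupler minus that of the unit coupler of $W_K$. By \eqref{eq:move},
\begin{equation}\label{eq:halving}
Ah_j=2\omega-z_j-2z_{j+1}\quad(0\le j\le K),\qquad Ah_*=z_K-z_{K+1}.
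\end{equation}
Thus $A(h_j-h_{j-1})=(z_{j-1}-z_j)+2(z_j-z_{j+1})$, and telescoping gives
\[
\sum_{j=1}^K(-2)^{j-1}A(h_j-h_{j-1})=-z_1-(-2)^K(z_K-z_{K+1}).
\]
Consequently
\[
h=\tfrac12h_0-\sum_{j=1}^K(-2)^{j-1}(h_j-h_{j-1})-(-2)^Kh_*
\]
satisfies $Ah=\omega$ and $\|h\|_1\le C2^K$. All classes involved have a stage. Those in $h_j$ have stage at least $j$, and those in $h_*$ have stage at least $K$. So if the lower of the two stages of a block is $s$, the transfers on it have total absolute coefficient at most $C2^s$. By \eqref{eq:size} the block has at least $c2^{s-K}n^2$ dyads, which bounds $\|h\|_\infty$.
\end{proof}

\begin{lemma}\label{lem:exist}
If the fiber of a network contains a point $q$ that is positive on all free states, then the MLE exists.
\end{lemma}

\begin{proof}
Suppose that a linear functional $\zeta=(\alpha,\beta,\rho)$ attains its maximum over $P_A$ at $Aq$. We must show that $\zeta$ is constant on $P_A$. Since $q$ maximizes $\zeta\cdot Ap$ over $p\in D_n$, all free states of a dyad have the same exponent in \eqref{eq:model} under $\zeta$. Hence $\zeta$ annihilates the effect of every transfer between free states. In particular, $\rho=\zeta\cdot Ah=0$.

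The block $(S_v,T_v)$ shows that, for some number $\phi(v)$, we have $\alpha=\phi(v)$ on $S_v$ and $\beta=-\phi(v)$ on $T_v$. The blocks $(I,T_a)$ and $(S_b,I)$ then give $\alpha_i=\phi(a_i)$ for $i\notin T_0$ and $\beta_i=-\phi(b_i)$ for $i\notin S_L$. The last two blocks in Lemma~\ref{lem:gap}(iii) give $\alpha=\phi(1)$ on $T_0$ and $\beta=-\phi(L-1)$ on $S_L$.

Note that $\zeta\cdot u_v=\phi(v)$. By \eqref{eq:move} for the unit couplers, $\phi$ is constant on the integers. By \eqref{eq:halving} and induction, $\zeta\cdot z_j=0$, so $\phi(r_j')=\phi(3j)$. The first halving coupler of index $j$ then gives $\phi(r_j)=\phi(3j)$. Thus $\phi$ is constant, and $\alpha_i+\beta_j=0$ for all $i,j$. So $\zeta$ vanishes on $P_A$.
\end{proof}

\subsection{The worst-case sensitivity of the MLE}

For $0<\tau\le2^K$, let $p^0\in M_A$ have parameters $\alpha_i=\tau a_i$, $\beta_i=-\tau b_i$ and $\rho=\tau$. Let $\pi$ be obtained by conditioning each $p^0_{i,j}$ on the free states. Outside the terminal block, $\pi$ is uniform on the free states. On the terminal block, the ratio of its two nonzero entries is at most $e$. So $\pi\ge1/4$ on all free states.

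Call a network $x$ \emph{$\delta$-balanced} if it uses only free states and, for every node $i$ and every class $J$ not containing $i$,
\[
\Bigl\|\frac1{|J|}\sum_{j\in J}(x_{i,j}-\pi_{i,j})\Bigr\|_\infty\le\delta.
\]

There is a $(300/n)$-balanced network. To build it, number the nodes of each class consecutively and use the unique free state inside each class. On a nonterminal block between two classes, with $s\le3$ free states, assign these states according to $i+j\bmod s$. The averages over $J$ are exact when $J\ne U$, because $6$ divides $|J|$. For $J=U$ the error is at most $1/|U|\le2/n$. The two terminal classes have a common size $N\ge n/300$. On their block, use a circulant pattern with $\lfloor N\pi_{i,j}(11)\rfloor$ mutual dyads at each node and no other edges.

\begin{proposition}\label{prop:core}
There is an absolute constant $\eps>0$, with $1/\eps$ an integer, for which the following holds. Let $n,L$ be positive integers, $m$ a positive multiple of $6$, $k$ a perfect square, $\tau\ge8$ and $\delta>0$. Put $E=kL\tau$, and let $K$ be the largest integer with $4^KkL\le\eps n^2\tau$. Assume that
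\begin{equation}\label{eq:hyp}
\sqrt k\le\eps m,\qquad32Lm\le n,\qquad L\ge3K+5,\qquad4E\le\eps n^2,\qquad n^2(\delta^2+e^{-\tau/8})\le\eps E.
\end{equation}
Let $x$ be $\delta$-balanced. Let $y$ be obtained by adding all $k$ edges from $U_1$ to $U_2$, for any disjoint $U_1,U_2\subset U$ of size $\sqrt k$. Then both MLEs exist, both have $\tau/2\le\hat\rho\le2\tau$, and
\[
d(\hat p(x),\hat p(y))\ge\tfrac14n\sqrt{\eps E}.
\]
\end{proposition}

\begin{proof}
The constants $C$ in this proof do not depend on $\eps$, which we take sufficiently small. By the choice of $K$ and \eqref{eq:hyp}, we have $4^K>\eps n^2\tau/(4kL)\ge\tau^2$. So $K\ge3$ and $\tau\le2^K$, and the construction applies. Put $F=2^KkL$. Then
\begin{equation}\label{eq:F}
\tfrac14\eps n^2E\le F^2\le\eps n^2E,\qquad F\le\eps n^2,\qquad\delta\le\eps.
\end{equation}

\emph{Points in the two fibers.} Inside classes, let $q=x$, which equals $\pi$ there. On the block between two classes $I,J$, put
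\[
q_{i,j}=\frac1{|J|}\sum_{j'\in J}x_{i,j'}+\frac1{|I|}\sum_{i'\in I}x_{i',j}-\frac1{|I||J|}\sum_{i'\in I,\,j'\in J}x_{i',j'}.
\]
This preserves the count of each state at each node, so $Aq=Ax$. Also $\|q-\pi\|_\infty\le3\delta$. All dyads inside $U$ are empty in $x$, so $Ay-Ax=k(e_{U_1}^++e_{U_2}^-)$. With $g,h$ from Lemma~\ref{lem:moves}, the vector $q'=q+g-kLh$ therefore satisfies $Aq'=Ay$.

Let $r$ be any of the six vectors $q$, $q'$, $q\pm kLh$, $q'\pm kLh$. It sums to $1$ on each dyad and vanishes on frozen states. Lemma~\ref{lem:moves}, \eqref{eq:hyp}, \eqref{eq:F} and the inequality $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ give
\[
\|r-\pi\|_\infty\le C\eps,\qquad\|r-\pi\|_2^2\le C(n^2\delta^2+\eps kL+F^2/n^2)\le C\eps E.
\]
Hence $r$ belongs to $D_n$ and is positive on all free states. By Lemma~\ref{lem:exist}, both MLEs exist.

Bounding relative entropy by the $\chi^2$-divergence gives $\KL(r\|\pi)\le4\|r-\pi\|_2^2$. On free states, $\pi/p^0\le1+3e^{-\tau/4}$. Therefore
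\begin{equation}\label{eq:energy}
\KL(r\|p^0)\le4\|r-\pi\|_2^2+2n^2e^{-\tau/4}\le C\eps E.
\end{equation}
Write $p=\hat p(x)$ and $p'=\hat p(y)$. By \eqref{eq:pyth}, the bound $C\eps E$ also holds for $\KL(p\|p^0)$ and $\KL(p'\|p^0)$.

\emph{The fitted reciprocation.} Let $\hat\rho$ be the parameter of $p$, and take $r=q\pm kLh$. Since $Ar=Ap\pm kL\omega$,
\[
\KL(r\|p^0)\ge\KL(r\|p^0)-\KL(r\|p)=\sum r\log(p/p^0)=\KL(p\|p^0)\pm kL(\hat\rho-\tau).
\]
By \eqref{eq:energy}, $|\hat\rho-\tau|\le C\eps\tau\le\tau/2$. The same argument with $q'$ applies to $p'$.

\emph{The change in the fit.} Let $\Delta$ be the vector of deficits. For $r\in D_n$, Lemma~\ref{lem:gap}(ii) gives
\[
\Delta\cdot r=2^{-K}B(r)+Z(r).
\]
Here $B(r)$ is the total mass of the states of deficit $2^{-K}$, which all lie on the terminal block, and $Z(r)\ge0$ is the contribution of the frozen states. The function $\Delta\cdot r$ depends only on $Ar$, and each added edge has deficit $L$. Hence
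\begin{equation}\label{eq:balance}
2^{-K}\bigl(B(p')-B(p)\bigr)+Z(p')-Z(p)=\Delta\cdot y-\Delta\cdot x=kL.
\end{equation}

On each dyad, apply the variational inequality
\[
\sum_sp'_{i,j}(s)\psi(s)\le\sum_s p'_{i,j}(s)\log\frac{p'_{i,j}(s)}{p^0_{i,j}(s)}+\log\sum_sp^0_{i,j}(s)e^{\psi(s)}
\]
with $\psi=\tau\Delta/2$ on frozen states and $\psi=0$ on free states. Since $p^0\le e^{-\tau\Delta}$ coordinatewise, the last term is at most $3e^{-\tau/8}$. Summing over the dyads gives
\[
\tfrac\tau2Z(p')\le\KL(p'\|p^0)+2n^2e^{-\tau/8}\le C\eps E.
\]
So $Z(p')\le C\eps kL\le kL/2$. By \eqref{eq:balance} and \eqref{eq:F},
\[
d(p,p')\ge B(p')-B(p)\ge F/2\ge\tfrac14n\sqrt{\eps E}.\qedhere
\]
\end{proof}

We can now prove the main result. Under constant reciprocation, let $\sigma_n(k,R)$ be the maximum of $d(\hat p(x),\hat p(y))$ over all networks $x,y$ on $n$ nodes with $d(x,y)\le k$ whose MLEs exist and satisfy $|\hat\rho|\le R$.

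\begin{theorem}\label{thm:main}
There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$, $1\le k\le\binom n2$ and $R\ge C\log(n^2/k)$,
\[
c\min\{n^2,\,n^{3/2}k^{1/4}R^{1/2}\}\ \le\ \sigma_n(k,R)\ \le\ C\min\{n^2,\,n^{3/2}k^{1/4}R^{1/2}\}.
\]
The lower bound is attained by adding at most $k$ edges, with $\hat\rho>0$ both before and after.
\end{theorem}

\begin{proof}
Since $n^2/k>2$, we may assume $R\ge1$. The upper bound then follows from Theorem~\ref{thm:upper}(ii) and $d\le\binom n2$.

For the lower bound, take $n_0$ large in terms of $\eps$, and put
\[
u=\lfloor\min\{\sqrt k,\,n/n_0\}\rfloor,\qquad N=n/u.
\]
Then $\sqrt k/(2n_0)\le u\le\sqrt k$ and $n_0\le N\le2n_0n/\sqrt k$. We apply Proposition~\ref{prop:core} with $u^2$ in place of $k$ and
\[
m=6u/\eps,\qquad L=\lfloor\eps N/192\rfloor,\qquad\tau=\min\{R/2,N\},\qquad\delta=300/n.
\]
If $C$ is large in terms of $n_0$, then $\tau\ge16\log N\ge8$.

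The first two conditions in \eqref{eq:hyp} are immediate. The third holds because $4^K\le N^3$ and $N\ge n_0$. The fourth holds because $E\le u^2LN\le\eps n^2/192$. For the last,
\[
n^2(\delta^2+e^{-\tau/8})\le300^2+u^2\le\eps u^2L\le\eps E.
\]
We obtain two networks whose MLEs exist with $0<\hat\rho\le R$ and are at distance at least $\frac14n\sqrt{\eps E}$. Finally,
\[
E\ge cu^2N\min\{R,N\}=c\min\{nuR,\,n^2\},
\]
and $u\ge\sqrt k/(2n_0)$, which proves the bound.
\end{proof}

Taking $k=1$ and $R=n$, we see that one edge can move the MLE by $cn^2$. By Theorem~\ref{thm:upper}(ii), this is impossible when both MLEs exist with $|\hat\rho|=o(n)$. The next result shows that such a jump can also occur for data drawn from the model.

\begin{theorem}\label{thm:random}
For all large $n$ there are a $p_1$ distribution $p^0$, with constant reciprocation $0<\rho\le Cn\log n$, and a set $U$ of at least $n/2$ nodes, such that a sample $X$ from $p^0$ has the following properties with probability tending to $1$.
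\begin{enumerate}
\item[(i)] The MLE exists for $X$, and $d(\hat p(X),p^0)\le n^{3/2}\sqrt{\log n}$.
\item[(ii)] There are no edges inside $U$. For every $Y$ obtained from $X$ by adding one edge inside $U$, the MLE exists and $d(\hat p(Y),p^0)\ge cn^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
In Proposition~\ref{prop:core}, take
\[
k=1,\qquad m=6\lceil8\eps^{-2}\log n\rceil,\qquad L=\lfloor n/(32m)\rfloor,\qquad\tau=\eps n^2/(4L),\qquad\delta=\eps/4.
\]
Then $E=\eps n^2/4$, $\tau$ has order $n\log n$, and $K=O(\log n)$. So \eqref{eq:hyp} holds for large $n$.

The probability that $X$ uses a frozen state is at most $2n^2e^{-\tau/4}$. Conditionally on using none, its dyads are independent with laws $\pi_{i,j}$. Every class has at least $m$ nodes. By Hoeffding's inequality, the conditional probability that $X$ is not $\delta$-balanced is thus at most $8n^2e^{-2\delta^2m}\le8n^{-4}$.

For balanced $X$, the proposition gives the existence statements and $d(\hat p(X),\hat p(Y))\ge\eps n^2/8$ for every such $Y$. Lemma~\ref{lem:basic}(ii) and the triangle inequality complete the proof.
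\end{proof}

In statistical terms, for the normalized loss $d/\binom n2$, an error at one uniformly random ordered pair of nodes destroys consistency with probability at least $1/4-o(1)$. In the model without reciprocation, Lemma~\ref{lem:basic}(ii) and Theorem~\ref{thm:upper}(i) show that the extended MLE stays consistent for this loss after any $o(n^2)$ errors, whatever the true node effects.

\subsection{The other two versions of the model}

\subsubsection{No reciprocation}

\begin{proposition}\label{prop:zero}
Without reciprocation and for $n\ge3$, the maximum of $d(\hat p(x),\hat p(y))$ over networks with $d(x,y)\le k$ lies between $cn\sqrt k$ and $6n\sqrt k$.
\end{proposition}

\begin{proof}
Only the lower bound remains. Let $x$ have the edge $i\to j$ exactly when $i<j$. It is the unique maximizer over $D_n$ of the functional with $\alpha_i=-i$ and $\beta_i=i$, so $\hat p(x)=x$.

Put $u=\lfloor\min\{\sqrt k,n/3\}\rfloor$ and $L=\lfloor n/u\rfloor$, and take consecutive groups $V_1,\dots,V_L$ of $u$ nodes. Obtain $y$ from $x$ by reversing the $u^2$ edges between $V_1$ and $V_L$. Obtain $y'$ from $x$ by reversing the edges between $V_l$ and $V_{l+1}$ for all $l<L$. Then $y'$ has the same degrees as $y$, and it differs from $x$ on $N=(L-1)u^2\ge cn\sqrt k$ dyads.

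By the proof of Theorem~\ref{thm:upper}(i), the edge probabilities of $\hat p(y)$ differ from those of $x$ by an acyclic array. Lemma~\ref{lem:flow} gives $H(\hat p(y))\le6n\sqrt k$. Now Lemma~\ref{lem:basic}(i), with $q=y'$ and $\gamma=1$, gives $d(\hat p(y),x)\ge Ne^{-6n\sqrt k/N}\ge cn\sqrt k$.
\end{proof}

\subsubsection{Edge-dependent reciprocation}

The moves of Section~\ref{sec:construction} do not preserve the number of mutual dyads at each node. For this version we use a simpler construction with no mutual dyads. It concerns the extended MLE only.

\begin{proposition}\label{prop:edge}
With edge-dependent reciprocation and for all large $n$, there are networks $x,y$ that differ in one edge and have $d(\hat p(x),\hat p(y))\ge cn^2$.
\end{proposition}

\begin{proof}
Let $m$ be a large absolute constant divisible by $6$, and let $K$ be the largest integer with $30m2^{K/2}\le n$. For $0\le j\le K$, take four classes of size $N_j=m\lceil2^{(K-j)/2}\rceil$: a class $I_j$ of type $(2^j,0)$, a class $J_j$ of type $(0,2^j)$, and classes $V_j,V_j'$ of type $(2^j,2^j)$. Take also a class $G$ of type $(0,0)$ and size $N_0$. These use at most $n$ nodes, and $N_0^2\ge cn^2$. Give any remaining nodes the type $(0,0)$.

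Score the states $00,10,01$ as in \eqref{eq:scores}. In this proof, call a state free if it has the largest of these three scores. Let $x$ use only free states, assigned cyclically on each block between two listed classes. Replacing $x$ on these blocks by the uniform distribution on the free states gives a point $q$ in its fiber. Every point of this fiber has no mutual mass and maximizes the total score subject to that, so it is supported on free states. In particular, $\hat p(x)$ gives probability $1$ to the state $10$ on $(I_0,G)$.

The states $00$ and $10$ are free on the blocks
\[
(I_j,J_j),\quad(V_j,J_j),\quad(V_j',J_j),\quad(V_j',V_j),\quad(J_j,I_j),\quad(J_j,G),
\]
and $10$ and $01$ are free on $(I_{j+1},V_j)$. Modulo the effects of the corresponding transfers,
\[
e^+_{I_j}\equiv e^+_{V_j}\equiv e^+_{V_j'}\equiv-e^-_{V_j},\qquad e^-_{I_{j+1}}\equiv e^-_G,\qquad e^+_{I_{j+1}}-e^-_{I_{j+1}}\equiv e^+_{V_j}-e^-_{V_j}.
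\]
Put $w_j=e^+_{I_j}+e^-_G$. These relations express $w_{j+1}-2w_j$ as the effect of a signed sum of at most $C$ unit transfers, on blocks with at least $m^22^{K-j-1}$ dyads. Each block occurs for at most two values of $j$.

Let $y$ be obtained from $x$ by deleting one edge $i\to l$ with $i\in I_K$ and $l\in G$. Transfers on $(\{i\},J_K)$, $(I_K,J_K)$, $(J_K,\{l\})$ and $(J_K,G)$ realize the effect $e^+_{\{i\}}+e^-_{\{l\}}-w_K$. Since
\[
w_K-2^Kw_0=\sum_{j=0}^{K-1}2^{K-j-1}(w_{j+1}-2w_j),
\]
there is a combination $g$ of transfers between free states with $Ag=Ax-Ay-2^Kw_0$ and $\|g\|_\infty\le C/m$, where $C$ does not depend on $m$. For large $m$ we have $q-g\in D_n$.

Add to $q-g$ the unit transfer from $10$ to $00$ on $(I_0,G)$, multiplied by $2^K$. The result lies in the fiber of $y$. It gives the state $00$ probability $2^K/N_0^2\ge1/(4m^2)$ on each of the $N_0^2$ dyads of this block. Since $H(\hat p(y))\le n^2$, Lemma~\ref{lem:basic}(i) shows that $\hat p(y)$ puts total mass at least $cn^2$ on these states, where $\hat p(x)$ puts none.
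\end{proof}

Two questions remain open. We do not know whether Theorem~\ref{thm:upper}(ii) is sharp under edge-dependent reciprocation. Under constant reciprocation, we do not know the order of $\sigma_n(k,R)$ when $R$ is much smaller than $\log(n^2/k)$. In particular, it would be interesting to decide whether one edge can move the fit by more than order $n$ while $\hat\rho$ stays bounded.

\end{document}
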